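\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\err}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\adv}{\mathrm{Adv}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On the Rise and Fall of Adversarial Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invariant representation with small source error can have large target error, and under a large label shift it must. Yet adversarial training, which seeks such a representation, often improves target accuracy before degrading it. We characterize when this training succeeds, for the gradient flow of the domain-adversarial objective with an unconstrained encoder and optimally trained heads. Two explicit functions of the initial features govern the process: an increasing \emph{label leakage} $L(t)$ and a decreasing \emph{residual shift} $R(t)$. We prove that the conditional shift at time $t$ plus the optimal joint error at time $2t$ lies between $\gamma^2(L(t)+R(t))/316$ and $47(L(t)+R(t))$, where $\gamma$ measures the label shift. The bounds hold at all times, in every dimension, for all smooth positive feature densities and for arbitrary labels. We then give a rule that selects a checkpoint without target labels and competes with the best stopping time. For two well-clustered classes, we derive the decline of target accuracy in closed form. The proofs rest on a conservation law, which turns adversarial training into a linear heat equation, and on a maximal inequality for the trajectories of individual examples.
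\end{abstract}

\section{Introduction}
In unsupervised domain adaptation, a classifier is trained with labels from a source domain and used on a target domain where labels are unavailable. A standard approach is domain-adversarial training, or DANN \citep{ganin2016}: a discriminator learns to tell the two domains apart from their features, and the encoder learns to defeat it.

\citet{zhao2019} showed that the goal of this procedure is flawed. Some invariant representations are perfect on the source and always wrong on the target. Moreover, when the label distributions differ, every invariant representation has joint error bounded away from zero. Their experiments also showed something that these theorems do not explain. The target accuracy of DANN first rises quickly, and only afterwards declines. Training thus passes through good representations on its way to a bad one. Existing generalization bounds cannot locate them, because they contain a term, such as the optimal joint error, that depends on both the learned features and the hidden target labels. This leads to the following question:
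\begin{quote}\itshape
For which pairs of domains does adversarial training reach a representation that transfers? How long does that representation last, and can it be recognized without target labels?
\end{quote}

We answer the question for the population gradient flow of DANN, in which the encoder is unconstrained and the classifier and discriminator are kept optimal. Our starting point is that this flow leaves the pooled distribution of source and target features unchanged. The discriminator therefore solves a linear heat equation, whose diffusion is fixed by the initial features. We measure how much this diffusion mixes the classes, and how much of the initial conditional shift it leaves behind. Our main result (Theorem~\ref{thm:main}) is that the sum of these two quantities bounds the failure of adaptation from above and, under label shift, from below. In words, training reaches and keeps a good representation if and only if the diffusion removes the conditional shift before it mixes the classes. No cluster structure is assumed. Its necessity is part of the conclusion.

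The characterization has three consequences. First, under label shift, lasting success of DANN implies that label propagation on the frozen initial features succeeds too (Corollary~\ref{cor:lp}). Second, a good checkpoint can be selected using only the discriminator's loss and the frequencies of the predicted classes (Theorem~\ref{thm:stop}). This also recovers the target label distribution, which addresses a question left open by \citet{zhao2019}. Third, for two well-clustered classes, the second phase of training follows an explicit curve that depends on the geometry of the data only through its time scale (Theorem~\ref{thm:curve}).

\section{Preliminary}
\textbf{Notations}~~We draw an example from the two domains with equal probability, and write $A=0$ for the source and $A=1$ for the target. Its input is $X$, and its label $Y$ takes one of $k\ge2$ values. Labels may be deterministic or noisy. The class probabilities are $p_y>0$ on the source and $q_y$ on the target. We set
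\[
\rho_y:=\Pr(A=1\mid Y=y)=\frac{q_y}{p_y+q_y},\qquad
\gamma:=\min_{y\ne y'}|\rho_y-\rho_{y'}|,\qquad
\kappa:=\frac1{\min_y p_y}.
\]
Thus $\gamma>0$ exactly when the ratios $q_y/p_y$ are distinct. For two classes, this just means $p\neq q$. The source and target misclassification rates are $\err_S$ and $\err_T$.

\subsection{Problem Setup}
Let $g_t$ be the encoder at training time $t$, and let $Z_t=g_t(X)\in\RR^d$. Its source and target densities are $\mu_t$ and $\nu_t$. Our only standing assumption on the features is that $\mu_0$ and $\nu_0$ are smooth and positive. We assess a representation by its \emph{optimal joint error} and its \emph{conditional shift}:
\[
\lambda_t:=\min_h\ \{\err_S(h\circ g_t)+\err_T(h\circ g_t)\},\qquad
\sigma_t:=\Exp\big[(\Pr(A=1\mid Z_t,Y)-\rho_Y)^2\big].
\]
The minimum is over measurable classifiers, so $\lambda_t=2\min_h\Pr(h(Z_t)\ne Y)$. We have $\sigma_t=0$ exactly when the features are independent of the domain given the class. Neither quantity can be computed without target labels. If both are small, the best source classifier is accurate on the target (Lemma~\ref{lem:transfer}). The following result shows that this cannot be the end point of training under label shift.

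\begin{theorem}[\citealp{zhao2019}]\label{thm:zhao}
Let $k=2$, and let $d_{\rm JS}$ be the square root of the Jensen--Shannon divergence. If $d_{\rm JS}(p,q)\ge d_{\rm JS}(\mu_t,\nu_t)$, then
$\lambda_t\ge\frac12\big(d_{\rm JS}(p,q)-d_{\rm JS}(\mu_t,\nu_t)\big)^2$.
\end{theorem}

\subsection{A Theoretical Model for Adversarial Training}
With optimal heads, the DANN objective is the Bayes loss on the source plus a multiple of the Jensen--Shannon divergence between $\mu_t$ and $\nu_t$. The optimal discriminator is
\[
u_t(z):=\Pr(A=1\mid Z_t=z)=\frac{\nu_t(z)}{\mu_t(z)+\nu_t(z)}.
\]
The trained classifier $h_t$ is a Bayes classifier for the source features at time $t$.

We let the encoder make any smooth infinitesimal update $Z\mapsto Z+\epsilon v_A(Z)$, with one vector field for each domain. An unconstrained shared encoder can do this whenever the input determines the domain, as in the counterexample of \citet{zhao2019}. So can a pair of domain-specific encoders. Such an update is invertible on the source, so it does not change the Bayes loss there. The first variation of the divergence is
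\[
\Exp\big[A\,v_1(Z_t)\cdot\nabla\log u_t(Z_t)+(1-A)\,v_0(Z_t)\cdot\nabla\log(1-u_t)(Z_t)\big].
\]
Up to the unit of time, steepest descent for the mean squared displacement of the features is therefore
\begin{equation}\label{eq:flow}
\dot Z_t=\begin{cases}-\nabla\log u_t(Z_t),&A=1,\\ -\nabla\log(1-u_t)(Z_t),&A=0.\end{cases}
\end{equation}
This is gradient reversal: each example moves so as to increase the discriminator's loss on it. All our results concern the flow \eqref{eq:flow}. It describes the alignment of given initial features, such as pretrained ones. It does not model finite samples or the inductive bias of a particular network.

\section{Related Work}
The bound of \citet{bendavid2010} motivates invariant representations, and \citet{zhao2019}, \citet{johansson2019} and \citet{wu2019} showed that it does not guarantee their success. \citet{tachet2020} proposed conditional invariance as the proper goal. Their sufficient conditions for it assume that the \emph{learned} features cluster by the true label, or involve the target error itself. Other work studies the convergence of the adversarial game \citep{acuna2022} or the statistical error of adversarially learned representations \citep{jiao2026}. Model selection without target labels has been approached through importance weighting \citep{you2019} and through agreement between runs \citep{kharuk2026}. We know of no earlier two-sided bound on the quality of adaptation along the training path.

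Our training model follows the gradient-flow view of generative adversarial networks. The closest work is that of \citet{huang2023}, who move one distribution towards a fixed one under the Jensen--Shannon divergence, obtain a nonlinear equation, and prove convergence. In our setting both distributions move, and the issue is where the labels go. Each domain turns out to follow the heat-flow transport of \citet{kim2012} towards the pooled distribution. Our maximal inequality is an analogue, for these deterministic trajectories, of an inequality of \citet{kipnis1986} for reversible Markov processes. Its proof uses the classical Caccioppoli energy estimate.

Expansion and connectivity assumptions are known to be sufficient for adaptation by other algorithms, namely label propagation \citep{cai2021} and contrastive learning \citep{haochen2022}. We show that a condition of this kind governs adversarial training, and that it is also necessary. In Sec.~\ref{sec:curve} we use the fact that a mixture of well-connected components has a higher-order spectral gap, an idea from the theory of multimodal sampling \citep[see][]{koehler2024}.

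\section{Theoretical Analysis}
We first solve the dynamics at the level of distributions and control the motion of individual examples. We then state the upper bound, the matching lower bound and the selection rule. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Adversarial Training Is a Heat Flow}
Let $m:=(\mu_0+\nu_0)/2$ be the pooled density of the initial features. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$, and set
\[
\En(f):=\int|\nabla f|^2\,m,\qquad \Delta_m f:=\frac1m\nabla\cdot(m\nabla f),\qquad P_t:=e^{t\Delta_m}.
\]
Thus $P_t$ is the semigroup of the Langevin diffusion with stationary density $m$. Let $H^1$ be the space of $f\in L^2(m)$ with a weak gradient and $\En(f)<\infty$.

\begin{lemma}[Conservation]\label{lem:heat}
The flow \eqref{eq:flow} has a unique solution whose densities are smooth and positive on $[0,\infty)\times\RR^d$. For all $t\ge0$,
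\[
(\mu_t+\nu_t)/2=m\qquad\text{and}\qquad u_t=P_tu_0 .
\]
The source error $\err_S^*:=\err_S(h_t\circ g_t)$ does not depend on $t$.
\end{lemma}

This lemma says nothing about the target error. Labels travel along the deterministic trajectories of \eqref{eq:flow}, and these differ from the paths of the diffusion. The next lemma connects the two. It shows that the trajectories rarely enter any region that the diffusion finds hard to reach.

\begin{lemma}[Maximal inequality]\label{lem:max}
For every locally Lipschitz $\psi\in H^1$ and every $t>0$,
\[
\Exp\Big[\sup_{0\le s\le t}\psi(Z_s)^2\Big]\le\tfrac32\|\psi\|^2+4t\,\En(\psi).
\]
\end{lemma}

We now define the two quantities that govern training. Let $\eta_y(z):=\Pr(Y=y\mid Z_0=z)$, let $\mu_0^y,\nu_0^y$ be the initial class-conditional densities, and put
\[
b(z):=\Exp[A-\rho_Y\mid Z_0=z]=\frac1{2m(z)}\sum_y\frac{p_yq_y}{p_y+q_y}\big(\nu_0^y(z)-\mu_0^y(z)\big).
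\]
Given $(Z_0,Y,A)$, run the diffusion from $Z_0$ for time $2t$ to reach a point $Z'$. Then draw $(Y',A')$ afresh from the conditional law of the label and domain given the initial feature $Z'$. We call $(Z',Y',A')$ the \emph{$t$-neighbor} of the example. It has the same law as $(Z_0,Y,A)$.

\begin{definition}
The \emph{label leakage} and the \emph{residual shift} at time $t$ are
\[
L(t):=\Pr(Y\ne Y')=1-\sum_y\|P_t\eta_y\|^2,\qquad R(t):=\|P_tb\|^2 .
\]
We write $\opt:=\inf_{t>0}\{L(t)+R(t)\}$.
\end{definition}
Both functions are determined by the initial representation. By the spectral theorem, $R$ is nonincreasing, while $L$ is nondecreasing and concave. In particular, $L(2t)\le2L(t)$.

\subsection{An Upper Bound Along the Training Path}
We first record why the conditional shift controls transfer.

\begin{lemma}\label{lem:transfer}
Every event $F$ determined by $(Z_t,Y)$ satisfies $\Pr(F)\le4\kappa\Pr(F,A=0)+16\kappa^2\sigma_t$. In particular, every classifier $h$ satisfies
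\[
\err_S(h\circ g_t)+\err_T(h\circ g_t)\le4\kappa\,\err_S(h\circ g_t)+32\kappa^2\sigma_t.
\]
\end{lemma}

Next, consider how much better the discriminator predicts the domain than the label does:
\[
\adv(t):=\Exp(A-\rho_Y)^2-\Exp(A-u_t(Z_t))^2=\|u_t\|^2-\Exp\rho_Y^2 .
\]
This advantage is nonincreasing in $t$, and it links the learned features to the initial ones.

\begin{lemma}\label{lem:adv}
For all $t>0$,
\[
\sigma_t-\tfrac12\lambda_t\le\adv(t)\le\sigma_t\qquad\text{and}\qquad R(t)-\tfrac52L(t)\le\adv(t)\le R(t)+2L(t).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
For all $t>0$, we have $\lambda_t\le18L(t)$ and $\sigma_t\le R(t)+11L(t)$. The trained classifier satisfies
\[
\err_S(h_t\circ g_t)+\err_T(h_t\circ g_t)\le388\,\kappa^2\big(L(t)+R(t)\big).
\]
\end{theorem}

\textbf{Comparison with earlier bounds}~~The bounds of \citet{bendavid2010} and \citet{zhao2019} contain, respectively, the optimal joint error and the distance between the labeling functions. When they are applied to learned features, these terms change during training in an unknown way. Theorem~\ref{thm:upper} contains no quantity that depends on the learned features. It also allows the initial conditional shift to be large. In the example of Sec.~\ref{sec:curve}, it shows that training lowers the target error from nearly $1$ to nearly $0$.

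The residual shift decays quickly when each class is connected across the two domains. We say that the classes are \emph{$\tau$-connected} if their pooled distributions satisfy the Poincar\'e inequality
\[
\Var(f(Z_0)\mid Y=y)\le\tau\,\Exp\big[|\nabla f(Z_0)|^2\mid Y=y\big]\qquad\text{for all $y$ and all $f\in H^1$}.
\]

\begin{lemma}\label{lem:poincare}
If the classes are $\tau$-connected, then $R(t)\le e^{-2t/\tau}+2L(t)$.
\end{lemma}

\subsection{A Matching Lower Bound}
One might hope that adversarial training can also untangle classes that the initial features do not separate. Under label shift it cannot do so in a lasting way. Suppose that the classes are aligned at time $t$ and still distinguishable at time $2t$. Then the discriminator changes little between these times, so it has small energy $\En$. It is also close to $\rho_Y$, so its level sets separate the classes by bottlenecks. By conservation, the same bottlenecks were present at time $0$, and by the maximal inequality, few examples have crossed them. The next lemma makes this argument quantitative.

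\begin{lemma}\label{lem:key}
For all $t>0$, we have $\gamma^2L(t)\le90\big(\adv(t)+\lambda_{2t}\big)$.
\end{lemma}

Together with the upper bound, this gives our main result.

\begin{theorem}\label{thm:main}
For every pair of domains and every $t>0$,
\[
\frac{\gamma^2}{316}\big(L(t)+R(t)\big)\ \le\ \sigma_t+\lambda_{2t}\ \le\ 47\big(L(t)+R(t)\big).
\]
The joint error alone satisfies
\[
\frac{\gamma^2}{180}L(t)-2\,\opt\ \le\ \lambda_t\ \le\ 18L(t).
\]
\end{theorem}

\textbf{Remark}~~The lower bounds hold for each instance separately. For fixed $\gamma>0$, the first statement determines $\sigma_t+\lambda_{2t}$ up to a constant factor as the sum of a decreasing and an increasing function. These give the rise and the fall. The second statement complements Theorem~\ref{thm:zhao}, which bounds the error once the features are nearly invariant. If $\opt$ is small, the joint error grows in proportion to $L(t)$ from the time that $L(t)$ exceeds a constant multiple of $\opt/\gamma^2$.

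\textbf{Remark}~~The factor $\gamma^2$ in the first statement has the optimal order, and $\lambda_{2t}$ cannot be replaced by $\lambda_t$ (Appendix~\ref{app:examples}). If $p\ne q$ but some classes have equal ratios $q_y/p_y$, the lower bound in the first statement applies after merging those classes. Merging leaves $R$ unchanged and increases neither $\sigma_t$ nor $\lambda_{2t}$.

Theorem~\ref{thm:main} also limits what adversarial training can add to its initialization. Consider the random-walk classifier
\[
h^{\rm walk}_t(z):=\argmax_y\ \Pr(A'=0,\,Y'=y\mid Z_0=z),
\]
a population form of label propagation \citep[cf.][]{szummer2001}. It uses only source labels and never changes the features.

\begin{corollary}\label{cor:lp}
If $\gamma>0$, then for a universal constant $C$ and all $t>0$,
\[
\err_T(h_t^{\rm walk}\circ g_0)\le C\kappa^2\gamma^{-2}(\sigma_t+\lambda_{2t}).
\]
\end{corollary}

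\subsection{Stopping Without Target Labels}
The best stopping time depends on the target labels through $L$ and $R$. The training objective does not reveal it, since the source error is constant and the divergence keeps decreasing. However, Lemma~\ref{lem:key} holds for any labeling, including the model's own predictions, and for those its right-hand side is observable.

For a time $t$, let $\hat Y:=h_{2t}(Z_{2t})$ be the prediction at time $2t$. Let $\hat\rho_y:=\Pr(A=1\mid\hat Y=y)$ be the share of target examples among those assigned to class $y$. Define the score
\[
Q(t):=\frac{\Exp(A-\hat\rho_{\hat Y})^2-\Exp(A-u_t(Z_t))^2}{\min_{y\ne y'}(\hat\rho_y-\hat\rho_{y'})^2}.
\]
We set $Q(t)=\infty$ if the denominator vanishes or if some class is never predicted.

\begin{theorem}\label{thm:stop}
There is a universal constant $C$ such that, for every $t>0$,
\[
\err_T(h_{2t}\circ g_{2t})\le C\kappa^2\big(Q(t)+\opt\big).
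\]
If $\gamma>0$ and $\hat t$ minimizes $Q$ over a finite set $\mathcal T$ of positive times, then
\[
\err_T(h_{2\hat t}\circ g_{2\hat t})\le\frac{C\kappa^4}{\gamma^2}\min_{t\in\mathcal T}\big(L(t)+R(t)\big)\le\frac{316\,C\kappa^4}{\gamma^4}\min_{t\in\mathcal T}\big(\sigma_t+\lambda_{2t}\big).
\]
\end{theorem}

\textbf{Remark}~~The rule has no tuning parameter. It needs only the discriminator's squared loss and the predicted class frequencies in each domain. The total variation distance between $q$ and the predicted target frequencies is at most the target error. Hence the selected checkpoint also estimates the target label distribution to the stated accuracy, even when label shift and conditional shift occur together.

\section{The Learning Curve in Closed Form}\label{sec:curve}
\citet{zhao2019} summarize the second phase of training by fitting a line to the target accuracy. For two well-clustered classes, we can compute this phase. Let $Y\in\{0,1\}$, and name the classes so that $q_1\ge p_1$.

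\begin{theorem}\label{thm:curve}
Suppose that the two classes are $\tau$-connected. Let $\delta:=L(\tau)$ and $r:=(q_1-p_1)/(q_1+p_1)$. There is a rate $0<\omega\le C\delta/\tau$ such that, for all $t\ge0$,
\[
\left|\,\err_T(h_t\circ g_t)-(q_1-p_1)\,\frac{1-e^{-\omega t}}{1-re^{-\omega t}}\,\right|\le C\big(\sqrt\delta+e^{-t/\tau}\big).
\]
Here $C$ depends only on $\kappa$. For $\delta\le1/C$, the rate $\omega$ is the spectral gap of $-\Delta_m$.
\end{theorem}

The first phase takes place on the time scale $\tau$, and the second on the much longer scale $1/\omega$. The curve starts linearly, with slope $\omega(q_1^2-p_1^2)/(2p_1)$, and tends to $q_1-p_1$. No invariant representation has joint error below this limit, since it predicts class $1$ equally often in the two domains.

\textbf{An example}~~Let $d=2$, $p_1=1/2$ and $q_1=3/4$, and write $s=2Y-1$. Given the label, the two initial features are independent. The first is $N(sa,1)$ in both domains, where $a\ge2$. The second is a shortcut whose meaning is reversed on the target. With $n$ the standard normal density, it has density $2n(z)/(1+e^{-sMz})$ on the source and $2n(z)/(1+e^{sMz})$ on the target.

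The initial source classifier thresholds $2az_1+Mz_2$ at zero, so its target error tends to $1$ as $M\to\infty$. Put $\beta:=e^{-(a-1)^2/2}$. We verify in Appendix~\ref{app:examples} that, for every $M$, the classes are $2$-connected and $L(t)\le(6+3t)\beta$. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:poincare}, the target error at time $a^2$ is $O(a^2\beta)$. By Theorem~\ref{thm:curve}, it then climbs to $1/4+O(\sqrt\beta)$, on a time scale of order at least $1/\beta$. The source error is the same throughout.

\section{Conclusion and Future Work}
For the gradient flow of DANN under label shift, we have given a necessary and sufficient condition for lasting success: diffusion on the pooled initial features must remove the conditional shift before it mixes the classes. The same analysis accounts for the two phases of training and yields a stopping rule that needs no target labels. Two directions remain open. One is to obtain finite-sample versions with a learned discriminator. The other is to treat constrained encoders and regularized classifiers, for which the pooled distribution is no longer conserved. Corollary~\ref{cor:lp} suggests that these effects are where adversarial training could gain a substantial advantage over label propagation.

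\appendix
\section{Missing Proofs}\label{app:proofs}
The standard facts that we use are stated in Appendix~\ref{app:tools}. We also use the following identity. If $F,G$ are functions of $(Y,A)$, and $\bar F,\bar G$ are their conditional expectations given $Z_0$, then the $t$-neighbor satisfies
\begin{equation}\label{eq:pair}
\Exp[F(Y,A)\,G(Y',A')]=\langle\bar F,P_{2t}\bar G\rangle=\langle P_t\bar F,P_t\bar G\rangle .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Consider a solution with smooth positive densities, and let $m_t=(\mu_t+\nu_t)/2$. Since $\nu_t=2m_tu_t$ and $\mu_t=2m_t(1-u_t)$, the continuity equations of \eqref{eq:flow} are
\begin{align*}
\partial_t\nu_t&=\nabla\cdot(\nu_t\nabla\log u_t)=2\nabla\cdot(m_t\nabla u_t),\\
\partial_t\mu_t&=\nabla\cdot(\mu_t\nabla\log(1-u_t))=-2\nabla\cdot(m_t\nabla u_t).
\end{align*}
Adding them gives $m_t=m$. The first then reads $\partial_tu_t=\Delta_mu_t$, so $u_t=P_tu_0$ by Lemma~\ref{lem:semigroup}. This determines the velocity fields, and hence the trajectories.

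For existence, define $u_t=P_tu_0$, which is smooth with values in $(0,1)$. The probability densities $2mu_t$ and $2m(1-u_t)$ solve the two continuity equations. For each of them, the mean speed is $2\int|\nabla u_t|\,m\le2\En(u_t)^{1/2}$. This is integrable on bounded time intervals because $2\int_0^\infty\En(u_t)\,dt\le\|u_0\|^2$. Lemma~\ref{lem:ags} now gives global trajectories with these densities.

Finally, trajectories of a smooth vector field do not merge. On the source, $Z_0$ and $Z_t$ therefore determine each other, so they have the same Bayes error.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
First let $\psi$ be smooth and compactly supported. Put
\[
I:=\int_0^t\!\!\int\psi^2|\nabla u_s|^2\,m\,dz\,ds,\qquad
J:=\int_0^t\!\!\int|\psi|\,|\nabla\psi|\,|\nabla u_s|\,m\,dz\,ds .
\]
Both are finite. By \eqref{eq:flow},
\[
\Exp\big[|\dot Z_s|\mid Z_s\big]=u_s\frac{|\nabla u_s|}{u_s}+(1-u_s)\frac{|\nabla u_s|}{1-u_s}=2|\nabla u_s|,
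\]
where the functions are evaluated at $Z_s$. Along each trajectory,
\[
\sup_{s\le t}\psi(Z_s)^2\le\psi(Z_0)^2+2\int_0^t|\psi(Z_s)|\,|\nabla\psi(Z_s)|\,|\dot Z_s|\,ds.
\]
Each $Z_s$ has density $m$, so the expectation of the left side is at most $\|\psi\|^2+4J$.

To bound $J$, let $w_s=u_s-1/2$, so that $|w_s|\le1/2$. The heat equation and integration by parts give
\[
\frac{d}{ds}\int\psi^2w_s^2\,m=-2\int\psi^2|\nabla u_s|^2\,m-4\int\psi\,w_s\,\nabla\psi\cdot\nabla u_s\,m .
\]
Integrating over $[0,t]$ yields $2I\le\|\psi\|^2/4+2J$. By the AM--GM inequality, $2J\le I+t\En(\psi)$. Together these give $J\le\|\psi\|^2/8+t\En(\psi)$, which proves the claim.

For general $\psi$, cutting off and mollifying gives smooth compactly supported functions that converge to $\psi$ both in $H^1$ and pointwise everywhere. Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
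Write $\bar u=\Pr(A=1\mid Z_t,Y)$. Since $1-\rho_y\ge p_y/2\ge1/(2\kappa)$, the event $B=\{1-\bar u<1/(4\kappa)\}$ implies $|\bar u-\rho_Y|>1/(4\kappa)$. Hence $\Pr(B)\le16\kappa^2\sigma_t$. Moreover,
\[
\Pr(F\setminus B)\le4\kappa\,\Exp[\ind_F(1-\bar u)]=4\kappa\Pr(F,A=0).
\]
For the second claim, take $F=\{h(Z_t)\ne Y\}$ and multiply by $2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adv}]
Fix a version $\bar u(z,y)\in[0,1]$ of $\Pr(A=1\mid Z_t=z,Y=y)$. The conditional means of $\bar u(Z_t,Y)$ given $Y$ and given $Z_t$ are $\rho_Y$ and $u_t(Z_t)$. Therefore
\begin{equation}\label{eq:split}
\sigma_t=\adv(t)+N_t,\qquad N_t:=\Exp\big(\bar u(Z_t,Y)-u_t(Z_t)\big)^2 .
\end{equation}
The conditional mean is the best predictor in squared loss, so for every classifier $h$,
\[
N_t\le\Exp\big(\bar u(Z_t,Y)-\bar u(Z_t,h(Z_t))\big)^2\le\Pr(h(Z_t)\ne Y).
\]
Thus $0\le N_t\le\lambda_t/2$, which proves the first claim.

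For the second, expand $\|P_tu_0\|^2$ using $u_0=\sum_y\rho_y\eta_y+b$. By \eqref{eq:pair} and the identity $\Exp[(A-\rho_Y)\rho_Y]=0$,
\[
\adv(t)=R(t)-\tfrac12\Exp(\rho_Y-\rho_{Y'})^2+2\,\Exp\big[(A-\rho_Y)(\rho_{Y'}-\rho_Y)\big].
\]
Both integrands vanish when $Y=Y'$ and have absolute value at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\phi=(P_t\eta_y)_y:\RR^d\to\RR^k$, and let $\ee_y$ be the standard basis vectors. By \eqref{eq:s1} and \eqref{eq:s2}, and since $\sum_y\|\eta_y\|^2\le1$,
\begin{gather*}
\Exp|\phi(Z_0)-\ee_Y|^2=1+\sum_y\big(\|P_t\eta_y\|^2-2\langle\eta_y,P_t\eta_y\rangle\big)\le L(t),\\
2t\sum_y\En(\phi_y)\le L(t).
\end{gather*}
Let $\psi=\min_y|\phi-\ee_y|$, and let $h(z)$ be a minimizing index. Then $\|\psi\|^2\le L(t)$ and $t\En(\psi)\le L(t)/2$. Lemma~\ref{lem:max} gives $\Exp\sup_{s\le t}\psi(Z_s)^2\le\frac72L(t)$.

The basis vectors are $\sqrt2$ apart, so $h(Z_t)\ne Y$ implies $|\phi(Z_t)-\ee_Y|\ge1/\sqrt2$. In that case, either $|\phi(Z_0)-\ee_Y|\ge1/\sqrt2$, or by continuity $|\phi(Z_s)-\ee_Y|=1/\sqrt2$ for some $s\le t$. The latter forces $\psi(Z_s)=1/\sqrt2$. By Markov's inequality,
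\[
\Pr(h(Z_t)\ne Y)\le2L(t)+7L(t).
\]
Hence $\lambda_t\le18L(t)$, and Lemma~\ref{lem:adv} gives $\sigma_t\le\adv(t)+\lambda_t/2\le R(t)+11L(t)$. Finally, $\err_S^*\le\lambda_t$. By Lemma~\ref{lem:transfer}, the joint error of $h_t$ is at most $72\kappa L(t)+32\kappa^2(R(t)+11L(t))$. The stated bound follows because $\kappa\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poincare}]
Fix $0<s\le t$, and let $c_y=\Exp[P_sb(Z_0)\mid Y=y]\in[-1,1]$. Applying \eqref{eq:pair} to the $(s/2)$-neighbor gives
\[
\Exp c_Y^2=\Big\langle\sum_yc_y\eta_y,\,P_sb\Big\rangle=\Exp\big[(A-\rho_Y)(c_{Y'}-c_Y)\big]\le2L(s/2)\le2L(t).
\]
Averaging the Poincar\'e inequalities over the classes gives $R(s)-\Exp c_Y^2\le\tau\En(P_sb)$. Hence
\[
R'(s)=-2\En(P_sb)\le-\frac2\tau\big(R(s)-2L(t)\big).
\]
Since $R(0)\le1$, Gr\"onwall's inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
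Assume $\gamma>0$. Let $\phi=u_{2t}$ and $\psi=\min_y|\phi-\rho_y|$, and put
\[
V:=\Exp\big(\phi(Z_{2t})-\rho_Y\big)^2,\qquad D:=\adv(t)-\adv(2t)=\|u_t\|^2-\|u_{2t}\|^2 .
\]
By \eqref{eq:s1} with $f=u_t$, we have $2t\En(\psi)\le2t\En(\phi)\le D$. Since $Z_{2t}$ has density $m$, we also have $\|\psi\|^2\le V$. Lemma~\ref{lem:max} on $[0,2t]$ therefore gives
\[
\Exp\sup_{s\le2t}\psi(Z_s)^2\le\tfrac32V+4D .
\]
Suppose that $|\phi(Z_0)-\rho_Y|\ge\gamma/3$. Then either $|\phi(Z_{2t})-\rho_Y|\ge\gamma/3$, or $|\phi(Z_s)-\rho_Y|=\gamma/3$ for some $s\le2t$. The latter forces $\psi(Z_s)=\gamma/3$. Hence
\begin{equation}\label{eq:back}
\Pr\big(|\phi(Z_0)-\rho_Y|\ge\gamma/3\big)\le\frac9{\gamma^2}\Big(\frac52V+4D\Big).
\end{equation}

Now consider the $t$-neighbor. If $Y\ne Y'$, then one of
\[
|\rho_Y-\phi(Z_0)|,\qquad|\phi(Z_0)-\phi(Z')|,\qquad|\phi(Z')-\rho_{Y'}|
\]
is at least $\gamma/3$. The first and third are controlled by \eqref{eq:back}. By \eqref{eq:s3}, the second has mean square at most $4t\En(\phi)\le2D$. A union bound gives
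\[
\gamma^2L(t)\le9(5V+8D+2D)=45(V+2D).
\]
By \eqref{eq:split}, $V\le2N_{2t}+2\sigma_{2t}=4N_{2t}+2\adv(2t)\le2\lambda_{2t}+2\adv(2t)$. Therefore $V+2D\le2(\adv(t)+\lambda_{2t})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:upper} and $L(2t)\le2L(t)$. By Lemmas~\ref{lem:adv} and~\ref{lem:key}, and since $\gamma\le1$,
\[
\gamma^2\big(L(t)+R(t)\big)\le\tfrac72\gamma^2L(t)+\sigma_t\le316(\sigma_t+\lambda_{2t}).
\]
For the remaining bound, fix $s>0$. If $s\le t/2$, then $\adv(t/2)\le\adv(s)\le2(L(s)+R(s))$. Lemma~\ref{lem:key} at time $t/2$ then gives
\[
\lambda_t\ge\frac{\gamma^2}{90}L(t/2)-2\big(L(s)+R(s)\big).
\]
If $s>t/2$, the same inequality holds because its right side is nonpositive. Now use $L(t/2)\ge L(t)/2$ and optimize over $s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The votes $\Pr(A'=0,Y'=y\mid Z_0)$ sum to $1-u_{2t}(Z_0)$. If $h_t^{\rm walk}(Z_0)\ne Y$, then at least half of this sum goes to labels other than $Y$, so $\Pr(Y'\ne Y\mid Z_0,Y)\ge(1-u_{2t}(Z_0))/2$. Splitting according to whether $1-u_{2t}(Z_0)\ge1/(4\kappa)$, as in Lemma~\ref{lem:transfer}, gives
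\[
\Pr(h_t^{\rm walk}(Z_0)\ne Y)\le8\kappa L(t)+16\kappa^2\,\Exp\big(u_{2t}(Z_0)-\rho_Y\big)^2 .
\]
We have $u_{2t}(Z_0)-\rho_Y=\Exp[\rho_{Y'}-\rho_Y\mid Z_0,Y]+P_{2t}b(Z_0)$. Its mean square is at most $2L(t)+2R(t)$. The claim follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
The flow \eqref{eq:flow} does not depend on the labels, and $\hat Y$ is a function of $(Z_0,A)$. All previous results therefore apply with $\hat Y$ in place of $Y$. We mark the resulting quantities with hats. The constants in this proof are universal.

\emph{The first bound.} Fix any $s>0$, and let $\delta=L(s)+R(s)$. We show that $\Pr(\hat Y\ne Y)=O(\kappa^2(Q(t)+\delta))$, which suffices. By Theorem~\ref{thm:upper},
\[
\Pr(\hat Y\ne Y,A=0)=\err_S^*/2\le9\delta.
\]
We may assume that $Q(t)<\infty$ and $\delta\le1/(36\kappa)$. Each class is then predicted on the source with probability at least $1/(2\kappa)$, so $\hat\kappa\le2\kappa$. By construction, $\hat\lambda_{2t}=0$ and $Q(t)=\widehat\adv(t)/\hat\gamma^2$. Lemmas~\ref{lem:key} and~\ref{lem:adv} give
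\[
\hat L(t)\le90\,Q(t),\qquad\hat\sigma_{2t}=\widehat\adv(2t)\le\widehat\adv(t)\le Q(t).
\]

If $s\le t$, Theorem~\ref{thm:upper} for $\hat Y$ gives a classifier $f$ with $\Pr(f(Z_s)\ne\hat Y)\le9\hat L(s)\le810\,Q(t)$. Apply Lemma~\ref{lem:transfer} for $Y$ at time $s$, where $\sigma_s\le11\delta$:
\[
\Pr(f(Z_s)\ne Y)\le4\kappa\big(810\,Q(t)+9\delta\big)+176\kappa^2\delta .
\]
If $s>t$, Theorem~\ref{thm:upper} for $Y$ gives a classifier $f$ with $\Pr(f(Z_{2t})\ne Y)\le9L(2t)\le18\delta$. Apply Lemma~\ref{lem:transfer} for $\hat Y$ at time $2t$:
\[
\Pr(f(Z_{2t})\ne\hat Y)\le8\kappa(18\delta+9\delta)+64\kappa^2Q(t).
\]
In both cases, the triangle inequality gives the claim.

\emph{The second bound.} Let $t\in\mathcal T$ minimize $L+R$, and let $\delta$ now be the minimum. We may assume that $\delta\le c\gamma/\kappa^3$ for a small universal $c>0$, since otherwise the bound is trivial. By Theorem~\ref{thm:upper} at time $2t$, we have $\zeta:=\Pr(\hat Y\ne Y)=O(\kappa^2\delta)$. Since $\hat\rho_{\hat Y}$ is the best predictor of $A$ from $\hat Y$,
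\[
\Exp(A-\hat\rho_{\hat Y})^2\le\Exp(A-\rho_{\hat Y})^2\le\Exp(A-\rho_Y)^2+\zeta .
\]
The numerator of $Q(t)$ is thus at most $\adv(t)+\zeta\le2\delta+\zeta$. For the denominator, we have $\Pr(\hat Y=y)\ge1/(4\kappa)$ as above, and
\[
|\hat\rho_y-\rho_y|\,\Pr(\hat Y=y)=\big|\Exp[(A-\rho_y)(\ind_{\hat Y=y}-\ind_{Y=y})]\big|\le\zeta .
\]
Hence $\hat\gamma\ge\gamma-8\kappa\zeta\ge\gamma/2$. It follows that $Q(\hat t)\le Q(t)=O(\kappa^2\delta/\gamma^2)$. Now apply the first bound at $\hat t$, using $\opt\le\delta$. The last inequality of the theorem is Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
The constants in this proof depend only on $\kappa$. We may assume that $\delta$ is smaller than such a constant. Otherwise the claim holds with $\omega=\delta/\tau$, since the two quantities being compared lie in $[0,1]$.

\emph{Step 1: there is one slow mode.} Let $\ell(Y)$ be $Y$ standardized to mean $0$ and variance $1$ under the pooled distribution. Then $\ell=O(1)$ and $\ell(1)-\ell(0)\ge2$. Let $f=\Exp[\ell(Y)\mid Z_0=\cdot\,]$, so $f$ has mean zero and $\|f\|\le1$. By \eqref{eq:pair} for the $\tau$-neighbor,
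\[
1-\|P_\tau f\|^2=\tfrac12\Exp(\ell(Y)-\ell(Y'))^2=O(\delta).
\]
If $v\in H^1$ is orthogonal to $1$ and $f$, then both of its class means vanish, so $\En(v)\ge\|v\|^2/\tau$. Among mean-zero functions, the spectral subspace of $-\Delta_m$ for $[0,1/\tau)$ therefore has dimension at most one. Its dimension is not zero, since that would give $\|P_\tau f\|^2\le e^{-2}$. Let $\phi$ be a unit eigenfunction spanning it, with eigenvalue $\omega$ and with $x:=\langle\phi,f\rangle\ge0$. It is smooth by elliptic regularity, and $\omega=\En(\phi)>0$ because it is not constant. From
\[
1-O(\delta)\le\|P_\tau f\|^2\le x^2e^{-2\omega\tau}+(1-x^2)e^{-2}
\]
we obtain $1-x^2=O(\delta)$ and $\omega\tau=O(\delta)$. In particular,
\begin{equation}\label{eq:eig}
\Exp\big(\phi(Z_0)-\ell(Y)\big)^2=2-2x=O(\delta).
\end{equation}

Write $u_t=\frac12+ce^{-\omega t}\phi+w_t$, where $w_t=P_tw_0$ has its spectrum in $[1/\tau,\infty)$ and $\|w_0\|\le1$. The spectral theorem gives
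\begin{equation}\label{eq:fast}
\|w_t\|\le e^{-t/\tau},\qquad\En(w_t)\le\sup_{\xi\ge1/\tau}\xi e^{-2t\xi}\le t^{-1}e^{-t/\tau}.
\end{equation}
Since $\rho_Y-\frac12$ has mean zero and $\rho_1\ge\rho_0$, we have $\rho_y-\frac12=c_0\ell(y)$ for some $0\le c_0\le1/2$. By \eqref{eq:eig}, $c=\Exp[(A-\frac12)\phi(Z_0)]=c_0+O(\sqrt\delta)$.

\emph{Step 2: each domain crosses the bottleneck in one direction.} The time derivative of $\phi(Z_t)$ is $-\nabla\phi\cdot\nabla u_t/u_t$ on the target and $\nabla\phi\cdot\nabla u_t/(1-u_t)$ on the source. Let $W$ be the total upward variation of $\phi(Z_t)$ over $[0,\infty)$ if $A=1$, and its total downward variation if $A=0$. Write $x_-=\max\{-x,0\}$. Using $\nabla\phi\cdot\nabla u_t=ce^{-\omega t}|\nabla\phi|^2+\nabla\phi\cdot\nabla w_t$ and \eqref{eq:fast},
\begin{align*}
\Exp W&=2\int_0^\infty\!\!\int(\nabla\phi\cdot\nabla u_t)_-\,m\,dz\,dt\\
&\le2c_-+2\sqrt\omega\int_0^\infty\En(w_t)^{1/2}\,dt\le2c_-+2\sqrt{2\pi\omega\tau}=O(\sqrt\delta).
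\end{align*}
Let $K(z)$ be the label $y$ for which $\ell(y)$ is nearest to $\phi(z)$. Outside an event of probability $O(\sqrt\delta)$, we have both $|\phi(Z_0)-\ell(Y)|<1/2$ and $W<1/2$. Hence, uniformly in $t$,
\begin{equation}\label{eq:oneway}
\Pr(A=1,Y=0,K(Z_t)=1)+\Pr(A=0,Y=1,K(Z_t)=0)=O(\sqrt\delta).
\end{equation}

\emph{Step 3: counting the errors.} Let $\zeta=\sqrt\delta+e^{-t/\tau}$ and $\theta_y=\frac12+(\rho_y-\frac12)e^{-\omega t}$. Note that $1-\theta_y\ge1/(2\kappa)$. By \eqref{eq:eig}, $\|\phi-\ell\circ K\|=O(\sqrt\delta)$, so $\|u_t-\theta_K\|=O(\zeta)$. Since $\nu_t=2mu_t$ and $\mu_t=2m(1-u_t)$, every measurable $F\subseteq\{K=y\}$ satisfies
\begin{equation}\label{eq:ratio}
\nu_t(F)=\frac{\theta_y}{1-\theta_y}\,\mu_t(F)+O(\zeta).
\end{equation}
Let $H=\{z:h_t(z)=1\}$. Since $\err_S^*\le18\delta$, we have $\mu_t(H)=p_1+O(\delta)$. By \eqref{eq:oneway}, we also have $\mu_t(H\cap\{K=0\})=O(\sqrt\delta)$. Now \eqref{eq:ratio} gives
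\[
\nu_t(H\cap\{K=0\})=O(\zeta),\qquad\nu_t(H)=\frac{p_1\theta_1}{1-\theta_1}+O(\zeta).
\]
The first of these and \eqref{eq:oneway} show that $\Pr(Y=0,Z_t\in H\mid A=1)=O(\zeta)$. Since $\theta_1=(1+re^{-\omega t})/2$,
\begin{align*}
\err_T(h_t\circ g_t)&=q_1-\nu_t(H)+2\Pr(Y=0,Z_t\in H\mid A=1)\\
&=q_1-p_1\frac{1+re^{-\omega t}}{1-re^{-\omega t}}+O(\zeta)=(q_1-p_1)\frac{1-e^{-\omega t}}{1-re^{-\omega t}}+O(\zeta).\qedhere
\end{align*}
\end{proof}

\section{Technical Tools}\label{app:tools}
The first lemma collects standard facts on weighted heat equations \citep{grigoryan2009}. Smoothness up to time $0$ is local parabolic regularity \citep{lsu1968}. The identity $P_t1=1$, which gives uniqueness, holds because $1\in H^1$ has zero energy.

\begin{lemma}\label{lem:semigroup}
Let $m$ be a smooth positive probability density on $\RR^d$. The form $\En$ on $H^1$ is closed, and its generator $\Delta_m$ is self-adjoint and nonpositive on $L^2(m)$. For $t>0$, the operator $P_t$ has a smooth, positive, symmetric Markov kernel with respect to $m$, and it maps $L^2(m)$ to smooth functions in $H^1$. If $f$ is smooth and bounded, then $P_tf$ is smooth on $[0,\infty)\times\RR^d$ and is the unique bounded classical solution of $\partial_tu=\Delta_mu$ with initial value $f$.
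\end{lemma}

By the spectral theorem, $\|P_tf\|^2$ is convex in $t$ with derivative $-2\En(P_tf)$. The inequalities $2xe^{-2x}\le1-e^{-2x}\le2x$ and $e^{-2x}\le e^{-x}$ for $x\ge0$ give
\begin{align}
2t\,\En(P_tf)&\le\|f\|^2-\|P_tf\|^2,\label{eq:s1}\\
\|P_tf\|^2&\le\langle f,P_tf\rangle,\label{eq:s2}\\
\Exp\big(f(Z_0)-f(Z')\big)^2&=2\langle f,f-P_{2t}f\rangle\le4t\,\En(f),\label{eq:s3}
\end{align}
where $Z'$ is the feature of the $t$-neighbor.

\begin{lemma}[{\citealp[Proposition~8.1.8]{ambrosio2008}}]\label{lem:ags}
Let $(\pi_t)_{t\le T}$ be a weakly continuous family of probability measures on $\RR^d$ that solves $\partial_t\pi_t+\nabla\cdot(\pi_tv_t)=0$. Suppose that $v$ is smooth on $[0,T]\times\RR^d$ and that $\int_0^T\!\int|v_t|\,d\pi_t\,dt<\infty$. Then $\dot z_t=v_t(z_t)$ has a solution on $[0,T]$ for $\pi_0$-almost every starting point, and its flow carries $\pi_0$ to $\pi_t$.
\end{lemma}

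\section{Additional Examples}\label{app:examples}
\textbf{The example of Sec.~\ref{sec:curve}}~~The pooled density of class $y$ is a Gaussian density with identity covariance, multiplied by a weight proportional to a convex combination of $p_y$ and $q_y$. The supremum of this weight is at most twice its infimum. The Gaussian Poincar\'e inequality has constant $1$. Bounding the weight from above in the variance and from below in the energy shows that the classes are $2$-connected.

Let $f(z)$ be $z_1$ clipped to $[-1,1]$. With probability at least $1-\beta$, the first feature satisfies $sz_1>1$. Hence $\Exp(s-f(Z_0))^2\le4\beta$ and $\En(f)\le\beta$. Writing $s'=2Y'-1$ and using \eqref{eq:s3},
\[
4L(t)=\Exp(s-s')^2\le3(4\beta+4t\beta+4\beta).
\]

\textbf{The factor $\gamma^2$ is necessary}~~Let $m=N(0,M^2)\otimes N(0,1)$ and $u_0(z)=\frac12+\epsilon\tanh(z_1/M)$, where $0<\epsilon<1/2$. Label an initial feature $z$ by $\ind_{z_1>0}$ if $|z_2|>1$, and by $\ind_{z_2>0}$ otherwise. Then $\gamma$ is a fixed positive multiple of $\epsilon$. The diffusion moves the second coordinate from $(0,1)$ to $(-1,0)$ with a fixed positive probability, so $L(1)$ is bounded below by a universal constant.

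Under training, the second coordinate never moves, and $z_1/M$ follows the flow for $M=1$ at time $t/M^2$. Hence $\lambda_1,\lambda_2\to0$ as $M\to\infty$. Also, $\adv(1)\le\|u_1\|^2-\frac14\le\epsilon^2$. By Lemma~\ref{lem:adv}, $\sigma_1+\lambda_2=O(\gamma^2)$ for sufficiently large $M$.

\textbf{Two different times are necessary}~~Take the example of Sec.~\ref{sec:curve} and the time $t=1/\omega$. Relabel each example by $K(Z_t)$, with $K$ as in the proof of Theorem~\ref{thm:curve}, and let $a\to\infty$. For the new labels, $\lambda_t=0$ and $\sigma_t\le\|u_t-\theta_K\|^2\to0$. The new value of $\gamma$ tends to $1/e$ times the old one, and the new pooled class probabilities $\pi_0,\pi_1$ tend to the old ones. Since $\omega$ is the spectral gap, the new leakage satisfies $L(t)\ge2\pi_0\pi_1(1-e^{-2})$. Thus the lower bound of Theorem~\ref{thm:main} fails for $\sigma_t+\lambda_t$.

\end{document}
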